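# Hammerstein System Identification under an Unknown Delay Drifting at Bounded Speed

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Standard non-parametric estimates of the Hammerstein non-linearity pair each input with the output it has produced, so they need the delay. Here the delay is unknown and may reach a twelfth of the record. It may vary in any way that is independent of the signals and slower than a fixed speed $\alpha<1$. The input is i.i.d., with an unknown density bounded above and away from zero on an interval. The non-linearity is $s$-Hölder, the static gain is non-zero, and the noise has finite variance. Bounds on these quantities and on the system memory are known.

We construct an algorithm which recovers the non-linearity, up to scale and shift, at every noise level $\sigma$. For finite impulse responses and moving average noise, its mean integrated square error from $N$ measurements is at most of order $(e^{C\sigma^2}/N)^{2s/(2s+1)}$. This is the optimal rate in $N$ for a known delay. For exponentially stable systems and noise filters, at most a logarithmic factor is lost. We also prove that the exponential factor is essentially unavoidable: over a sufficiently large Hölder ball, no algorithm has a worst-case error of smaller order than $\min\{1,(e^{c\sigma^2/\ln^2\sigma}/N)^{2s/(2s+1)}\}$.

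KEY WORDS: Hammerstein system; non-linearity recovering; time-varying delay; non-parametric identification; minimax rate

## 1. INTRODUCTION

The non-linearity of a Hammerstein system with white input is, up to scale and shift, the regression of the output on a suitably delayed input. This observation of Greblicki and Pawlak (References 1 and 2) underlies the non-parametric identification of such systems. Hasiewicz (Reference 3) combined it with the Haar multiresolution approximation and admitted coloured noise and a delay. For Lipschitz characteristics and input densities he obtained the pointwise rate $N^{-1/3}$. His algorithm needs almost no knowledge of the characteristic, the dynamics or the noise. It does need the delay, and the delay must stay constant.

We ask whether this last piece of prior information can be dropped. A delay changes when a transport velocity varies, when the input and output are logged by different clocks, or when samples are occasionally lost or repeated. Under a steady drift, any fixed lag is correct for only a bounded number of measurements. Searching for the best alignment, as in dynamic time warping (Reference 4), meets another obstacle. There are exponentially many admissible delay sequences, and in strong noise many false ones fit the data better than the true one. One might therefore expect a critical noise level above which identification fails.

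We show that there is no such level. Let the delay be an arbitrary sequence, independent of the signals, that drifts at a speed of at most $\alpha<1$. Under the assumptions of Section 2, and for finite impulse responses and moving average noise, we prove two results.

1. The non-linearity can be recovered at Stone's rate (Reference 5), whatever the noise level $\sigma$ (Theorem 1).
2. The noise divides the effective number of measurements by at most $e^{C\sigma^2}$, and in the worst case by at least $e^{c\sigma^2/\ln^2\sigma}$ (Theorems 1 and 2). With a known delay this divisor is of order $\sigma^2$.

Theorem 1 also covers infinite impulse responses, with an additional term that depends on their tails.

Regression with missing correspondence has been studied in other settings. If the pairing is lost completely, a monotone regression can be estimated only at a logarithmic rate (Reference 6). Order-preserving unlabelled sampling of linear models is treated in Reference 7. Coding for synchronization errors (Reference 8) achieves positive rates with designed inputs. We know of no earlier rate for non-parametric identification under an arbitrarily drifting delay.

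The closest work is that of Arias-Castro, Candès, Helgason and Zeitouni (Reference 9) on detecting a path with a known origin in a lattice of independent Gaussian variables. We borrow their weights, inversely proportional to distance, and their use of unpredictable paths in lower bounds. Such paths, built from hierarchical random slopes, come from References 10 and 11. Products of observations along chains, followed by coarse-graining, have been used for disordered polymers (References 12 and 13).

Two ingredients are specific to this paper. The first is a system of alignment weights which looks only backwards in both records. With these weights, alignment errors change the scale of the estimate but do not distort its shape. The second is a new choice of the random slopes. As a by-product, it reduces the gap between the detection bounds of Reference 9 to a factor $\ln\ln m$ for paths of length $m$ (Corollary 2).

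Section 2 states the problem. Section 3 introduces a local test of alignment, and Section 4 gives the algorithm. Its convergence is examined in Section 5 and the lower bound in Section 6. Section 7 concludes the paper. The longer proofs are in Appendices A and B.

## 2. THE HAMMERSTEIN SYSTEM WITH DRIFTING DELAY

We observe $(x_k,y_k)$, $k=1,\dots,N$, where

$$y_k=e+\sum_{p=0}^{\infty}\lambda_pR(x_{k-d_k-p})+z_k,\qquad z_k=\sum_{p=0}^{\infty}\omega_p\varepsilon_{k-p}\tag{2.1}$$

and $e$ is an unknown constant. The numbers $s>0$, $A\ge1$, $0<\alpha<1$ and $\sigma\ge2$ are given. We assume the following.

(*a*) The inputs $x_k$ are i.i.d. on $[0,1]$ with an unknown density $f$ satisfying $1/A\le f\le A$. The $\varepsilon_k$ are i.i.d., with zero mean and unit variance, and are independent of the inputs.

(*b*) The function $R$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $A$. The last of these is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $A$. Moreover, $ER(x_0)=0$ and $\int_0^1R^2=1$.

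(*c*) $\sum_p\lambda_p\ge1$, $\ \sum_p|\lambda_p|\le A$ and $\sum_p|\omega_p|\le\sigma$.

(*d*) The delays are unknown integers such that

$$0\le d_k\le N/12,\qquad |d_k-d_l|\le1+\alpha|k-l|\quad\text{for all }k,l.\tag{2.2}$$

The normalizations in (*b*) and (*c*) remove the usual ambiguity of scale and shift. For a non-constant characteristic and a non-zero static gain, they can be arranged by centring $R$ and rescaling $R$ and the output. Thus $\sigma$ is a noise-to-signal ratio.

Condition (2.2) is the discrete form of $|\dot d|\le\alpha$. The delays are treated as deterministic, and all bounds are uniform in them. Random delays that satisfy (2.2) and are independent of $\{x_k,\varepsilon_k\}$ are covered by conditioning.

The memory of the system is described by a known function $t(g)$, $g=1,2,\dots$, such that

$$\sum_{p>g}|\lambda_p|+\sigma^{-1}\sum_{p>g}|\omega_p|\le t(g).\tag{2.3}$$

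The accuracy of an estimate is measured by $MISE=E\int_0^1(R_N-R)^2$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $s$, $A$ and $\alpha$. The values of $c$ and $C$ may change from line to line.

## 3. THE CHAIN STATISTIC

We first compress the records. Fix an integer $g\ge1$ and put

$$D=\lfloor N/12\rfloor,\qquad Q=\lceil 11/(1-\alpha)\rceil,\qquad K=2Q+2.$$

For $1\le i\le n_x=\lfloor4D/g\rfloor$, *block* $i$ consists of the pairs $(x_j,x_{j+4D})$ with $(i-1)g<j\le ig$. For a scalar or vector function $\phi$, let

$$\xi_i(\phi)=g^{-1/2}\sum_{(i-1)g<j\le ig}\big[\phi(x_j)-\phi(x_{j+4D})\big].\tag{3.1}$$

For $1\le k\le n_y=\lfloor D/(Qg)\rfloor$, let $\mathcal T_k=2D+(k-1)Qg+\{1,\dots,g\}$ and

$$\eta_k=g^{-1/2}\sum_{j\in\mathcal T_k}\big[y_j-y_{j+8D}\big]+\nu_k.\tag{3.2}$$

The $\nu_k$ are independent standard normal variables generated by the algorithm. They serve only to handle infinite impulse responses. The subtracted terms centre the data without any knowledge of $f$ or $e$.

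The *truncated system* is obtained by setting $\lambda_p=\omega_p=0$ for $p>g$. Lemmas 1–3 concern this system. In them we assume that $t(g)\le1/2$ and that $N/g$ exceeds a large constant multiple of $\sigma^2L^3$, where $L$ is defined in Lemma 1. In the remaining cases Theorem 1 is trivial.

Let $j_k=\min\mathcal T_k$, and let $\tau_k$ be the number of the block whose first coordinates include the input with index $j_k-d_{j_k}$. Put $B_k=\{\tau_k-2,\dots,\tau_k+2\}$. In the truncated system write $\eta_k=\zeta_k+\zeta_k'$, where

$$\zeta_k=g^{-1/2}\sum_{j\in\mathcal T_k}\sum_{p\le g}\lambda_pR(x_{j-d_j-p}).$$

These variables have three properties.

(P1) $\zeta_k$ is a function of the blocks in $B_k$, and $9\le\tau_{k+1}-\tau_k\le K$.

(P2) All the blocks and all the $\zeta'_k$ are mutually independent. The variables $\zeta_k$, $\zeta_k'$ and $\xi_i(\phi)$ have zero mean, and
$$E\zeta_k^4\le C,\qquad E\zeta_k'^2\le C\sigma^2,\qquad E\|\xi_i(\phi)\|^4\le C\sup_x\|\phi(x)\|^4.$$

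(P3) $E\,\eta_k\xi_i(\phi)=\mu_{ki}\,E[R(x_0)\phi(x_0)]$. Here $\mu_{ki}=0$ for $i\notin B_k$, $\ \sum_i|\mu_{ki}|\le A$, and $\sum_i\mu_{ki}=\Lambda:=\sum_{p\le g}\lambda_p\ge1/2$.

To verify (P1), note that by (2.2) the inputs in $\zeta_k$ lie within distance $2g$ of $j_k-d_{j_k}$. Consecutive values of $j_k-d_{j_k}$ differ by between $(1-\alpha)Qg-1$ and $2Qg+1$.

For (P2), the outputs $y_{j+8D}$ involve only inputs with indices above $8D$. Different $k$ use disjoint sets of these inputs and of the $\varepsilon_j$. The map $j\mapsto j-d_j$ takes each value at most $1+1/(1-\alpha)$ times. Hence $\sqrt g\,\zeta_k$ is a sum of at most $5g$ independent bounded centred terms. The other moment bounds follow in the same way, with Minkowski's inequality over $p$ for the noise.

In (P3), $g\mu_{ki}$ is the sum of $\lambda_p$ over the pairs $(j,p)$, $j\in\mathcal T_k$, $p\le g$, for which $(i-1)g<j-d_j-p\le ig$.

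Thus the matrix $[\eta_k\xi_i]$ has a non-zero mean only along the unknown path $k\mapsto\tau_k$. One coarse Haar function suffices to make this mean visible. Let $m_0$ be the least positive integer with $A^22^{-m_0\min(s,1)}\le1/(2A)$. Write $ER^2(x_0)\ge1/A$, and replace one factor $R$ by a piecewise constant approximation on the dyadic intervals of length $2^{-m_0}$. It follows that the indicator $\phi$ of one of these intervals satisfies

$$\Lambda\,|E[R(x_0)\phi(x_0)]|\ge\rho:=2^{-m_0}/(4A^2).\tag{3.3}$$

Let $\mathcal K$ be a set of $L$ consecutive output indices and $\mathcal I$ a set of at most $8KL$ consecutive block indices. For integers $r$ and $u$, define the *chain statistic*

$$T(\phi)=\sum_{\mathbf k,\mathbf i}w(\mathbf k,\mathbf i)\prod_{j=0}^{r}\eta_{k_j}\xi_{i_j}(\phi),\qquad w(\mathbf k,\mathbf i)=\prod_{j=1}^{r}\frac1{k_j-k_{j-1}}.\tag{3.4}$$

The sum runs over all *chains*, that is, over $k_0,\dots,k_r\in\mathcal K$ and $i_0,\dots,i_r\in\mathcal I$ such that

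$$1\le k_j-k_{j-1}\le u,\qquad 5\le i_j-i_{j-1}\le2K(k_j-k_{j-1}).$$

Put $H=\sum_{h\le u}1/h$ and $\vartheta=\frac14\rho^{r+1}LH^r$. Let $G(\mathcal K,\mathcal I)=1$ if $|T(\phi)|\ge\vartheta$ for at least one of the $2^{m_0}$ indicators $\phi$, and $G(\mathcal K,\mathcal I)=0$ otherwise.

Each link of the chain multiplies the mean of $T$ by a quantity of order $H$, whatever the path. It multiplies the standard deviation only by a quantity of order $\sigma\sqrt H$. Since $H\ge\ln u$ is unbounded, the mean prevails at every noise level.

**Lemma 1**

Let $p_0=(2\mathrm eK)^{-6}$. There are constants $C_1,C_2,C_3$ such that, with

$$u=\lceil\exp(C_1\sigma^2)\rceil,\qquad r=\lceil C_2\ln\sigma\rceil,\qquad L=\lceil\exp(C_3\sigma^2)\rceil\ge160A,$$

the following hold.

(i) If $\mathcal I$ is disjoint from $\bigcup_{k\in\mathcal K}B_k$, then $P\{G(\mathcal K,\mathcal I)=1\}\le p_0$.

(ii) If $\mathcal I$ contains $\bigcup_{k\in\mathcal K}B_k$, then $P\{G(\mathcal K,\mathcal I)=0\}\le p_0$.

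*Proof:* See Appendix A.

## 4. IDENTIFICATION ALGORITHM

A single test has a constant probability of error, while the number of possible delays grows with $N$. We therefore link the tests into paths.

*Step 1: local tests.* Put $L'=4KL$, $M=\lfloor n_y/(2KL)\rfloor$ and $k(a)=1+2KL(a-1)$. For $1\le a\le M$ and $1\le b\le\lfloor n_x/L'\rfloor-1$, let

$$\mathcal K_a=\{k(a),\dots,k(a)+L-1\},\qquad\mathcal I_b=\{i:|i-bL'|<L'\}.$$

Compute $G(a,b)=G(\mathcal K_a,\mathcal I_b)$.

*Step 2: alignment weights.* Set $W(a,b)=1$ if there are indices $b=b_0,b_1,\dots,b_{a-1}$, with $4\le b_{h-1}-b_h\le K$, such that

$$\sum_{j=1}^{h}G(a-j,b_j)\ge h/2\qquad\text{for every }h=1,\dots,a-1.\tag{4.1}$$

Otherwise, and for $b$ outside its range, set $W(a,b)=0$. The weights can be computed recursively. Starting from $F(1,b)=0$, let

$$F(a,b)=\max_{4\le b-b'\le K}\ \min\{0,\ 2G(a-1,b')-1+F(a-1,b')\},$$

where an empty maximum is $-\infty$. Then $W(a,b)=1$ exactly when $F(a,b)=0$.

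Let $V(a,i)$ be the linear interpolation, in $i$, of the values $W(a,b)$ placed at the points $i=bL'$.

*Step 3: weighted regression.* Let $n=2^m$. Let $\psi(x)$ be the vector of orthonormal Legendre polynomials of degree less than $\lceil s\rceil$ on the $n$ dyadic intervals of length $2^{-m}$. Then $\|\psi(x)\|^2\le Cn$. Compute

$$S=\sum_{M/2<a\le M}\ \sum_iV(a,i)\,\eta_{k(a)}\,\xi_i(\psi).\tag{4.2}$$

Let $\Phi_N$ be the block-diagonal matrix $N^{-1}\sum_{j\le N}\psi(x_j)\psi(x_j)^T$, with its eigenvalues below $1/A$ raised to $1/A$. The estimate is

$$R_N(x)=\frac{\psi(x)^T\Phi_N^{-1}S}{\|\Phi_N^{-1}S\|}.\tag{4.3}$$

If $S=0$, or if $N/g$ is too small for the standing assumption of Section 3, we output any function of unit norm.

For $s\le1$, the components of $\psi$ are the Haar scaling functions. Then (4.3) is, up to normalization, a ratio of weighted output sums to cell counts, as in Reference 3. The statistic (3.4) can be computed by recursion over $j$, so the whole algorithm takes a number of operations polynomial in $N$ and $L$.

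The essential feature of Step 2 is the following.

(P4) $V(a,i)$ depends only on the $\eta_k$ with $k<k(a)$ and on the blocks with numbers below $i-2L'$.

The weight of the product $\eta_{k(a)}\xi_i$ is thus decided from data that precede each factor in its own record.

## 5. CONVERGENCE AND RATE OF CONVERGENCE

Let $b(a)$ be an integer nearest to $\tau_{k(a)}/L'$. By (P1),

$$\bigcup_{k\in\mathcal K_a}B_k\subset\mathcal I_{b(a)},\qquad4\le b(a+1)-b(a)\le K.\tag{5.1}$$

The indices $b(a)$ lie in the range used in Step 1, and that range has at most $CM$ elements. The first fact we need is that the weights concentrate around this path.

**Lemma 2**

(i) For $a>M/2$ and every $b$, $\ P\{W(a,b)=1\}\le C\exp(-c|b-b(a)|)$.

(ii) With probability at least $1-\exp(-cM)$, we have $W(a,b(a))=1$ for at least $M/4$ indices $a\in(M/2,M]$.

The weights locate the delay only to within a window, and most of the pairs in (4.2) are mismatched. Owing to (P4), the mismatched pairs add variance but no bias. Let $\gamma=E[R(x_0)\psi(x_0)]$.

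**Lemma 3**

There is a random number $c_N$ such that

$$P\{c_N<M/20\}\le\exp(-cM),\qquad E\|S-c_N\gamma\|^2\le Cn\sigma^2L^2M.$$

The factor $c_N$ is unknown, but it cancels in (4.3). This leads to the main result.

**Theorem 1**

Let (*a*)–(*d*) and (2.3) hold, and let $g\ge1$. Let $n$ be the largest power of two not exceeding $(N/(g\sigma^2L^3))^{1/(2s+1)}$. Then the estimate (4.3) satisfies

$$MISE\le C\left(\frac{g\exp(C\sigma^2)}{N}\right)^{2s/(2s+1)}+C\sigma\,t(g)\sqrt{N/g}.\tag{5.2}$$

*Proofs* of Lemmas 2 and 3 and of Theorem 1: See Appendix A.

**Corollary 1**

Under (*a*)–(*d*), for every fixed $\sigma$ and uniformly in the delay sequence, the following hold.

(i) If $\lambda_p=\omega_p=0$ for $p>P$, then $MISE=O(N^{-2s/(2s+1)})$.

(ii) If $t(g)$ decays exponentially, then $MISE=O((\ln N/N)^{2s/(2s+1)})$.

(iii) If $t(g)\to0$, then $MISE\to0$ for a suitable choice of $g=g(N)$.

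*Proof:* For (i), take $g=\max(P,1)$ and $t(g)=0$. For (ii), take for $g$ a large multiple of $\ln N$. For (iii), let $N/g$ tend to infinity so slowly that $t(g)\sqrt{N/g}\to0$. □

For Lipschitz characteristics, part (i) gives the rate $N^{-1/3}$ in the $L^2$ norm. This is the order obtained pointwise in Reference 3 with the delay known.

## 6. LOWER BOUND

We now show that the exponential factor in (5.2) belongs to the problem. The idea is to draw the delay at random, in such a way that two independent draws rarely coincide.

**Lemma 4**

Let $J\ge4$ be an integer and let $0<\beta\le1$. There is a random function $\Gamma$ on $[0,2^J]$, with $\Gamma(0)=0$ and Lipschitz constant at most $\beta$, which has the following property. If $\tilde\Gamma$ is an independent copy and

$$I^*=\#\{k\in\{1,\dots,2^J\}:|\Gamma(k)-\tilde\Gamma(k)|<1\},$$

then, with an absolute constant $C_*$,

$$E\binom{I^*}{r}\le\left(\frac{C_*J\ln^2J}{\beta}\right)^{r}\qquad\text{for all }r\ge1.\tag{6.1}$$

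The function $\Gamma$ receives an independent random slope at every dyadic scale. Most scales receive a small one, but among any $h$ consecutive scales there is a slope proportional to $h$. This uneven allocation is what yields the first power of $J$ in (6.1).

**Theorem 2**

Let $A$ be at least a constant depending only on $s$. Consider the systems (2.1) with uniform input, $e=0$, $\lambda_0=1$, $\lambda_p=0$ for $p\ge1$, and white Gaussian noise of variance $\sigma^2$. For every $N\ge1$, every $\sigma\ge2$ and every estimate, there are $R$ satisfying (*b*) and delays satisfying (*d*) such that

$$MISE\ge c\,\min\left\{1,\ \left(\frac{\exp(c\sigma^2/\ln^2\sigma)}{N}\right)^{2s/(2s+1)}\right\}.\tag{6.2}$$

*Proofs* of Lemma 4 and Theorem 2: See Appendix B.

For systems of bounded memory, Theorems 1 and 2 agree in the power of $N$. In the exponent of the noise factor they agree up to $\ln^2\sigma$.

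Lemma 4 also applies to the problem of Reference 9. There one observes independent normal variables of unit variance at the lattice points $(k,j)$, with $0\le k<m$, $|j|\le k$ and $j\equiv k\pmod2$. Under the null hypothesis all means are zero. Under the alternative they equal $\mu$ along an unknown oriented path from the origin. Reference 9 shows that reliable detection is possible if $\mu\sqrt{\ln m}\to\infty$, and impossible if $\mu\ln m\sqrt{\ln\ln m}\to0$.

**Corollary 2**

If $\mu\sqrt{\ln m}\,\ln\ln m\to0$, then the minimax sum of the two error probabilities in this problem tends to one.

*Proof:* Take $J=\lceil\log_2m\rceil$, $\beta=1/2$ and the random path $j_k=2\lfloor k/2+\Gamma(k)\rfloor-k$. Its steps are $\pm1$. Under the null hypothesis, the second moment of the averaged likelihood ratio is $E\exp(\mu^2I)$, where $I\le1+I^*$ counts the common points of two independent paths. By (6.1) and the binomial theorem this moment tends to one. The total variation distance between the hypotheses therefore tends to zero. □

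## 7. CONCLUDING REMARKS

Under the assumptions of Section 2, the results can be summarized as follows.

1. Synchronization of the two records is not needed to identify the non-linearity, at any noise level (Corollary 1).
2. For systems of bounded memory, the optimal non-parametric rate is preserved.
3. The price of an unknown drift is a factor exponential in the noise variance, up to $\ln^2\sigma$ in the exponent (Theorems 1 and 2).

The following limitations remain.

1. The constants have not been optimized and are very large. The algorithm establishes what is attainable, and we make no claim about its performance on short records.
2. Bounds on the smoothness, the memory, the noise level and the speed of drift must be known.
3. Zero static gain, delays that depend on the signals, and unbounded bursts of lost samples are not covered.
4. We do not know whether the logarithm in Corollary 1(ii) is necessary, or what the exact order of the exponent is between $\sigma^2/\ln^2\sigma$ and $\sigma^2$.

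## APPENDIX A

### A. Proof of Lemma 1

Fix one of the indicators $\phi$. Write $\xi_i=\xi_i(\phi)$ and $T=T(\phi)$.

*Case (i).* All the $\eta_k$, $k\in\mathcal K$, and $\xi_i$, $i\in\mathcal I$, are independent and centred, so the terms of (3.4) are orthogonal. We have

$$\sum w^2\le L|\mathcal I|\Big(\sum_{h\le u}\frac{2Kh}{h^2}\Big)^r=L|\mathcal I|(2KH)^r.$$

Hence

$$ET^2\le L^2(C_0\sigma^2)^{r+1}H^r.\tag{A.1}$$

*Case (ii): the mean.* Take $\phi$ satisfying (3.3). A term of (3.4) has zero mean unless each $B_{k_j}$ contains one of $i_0,\dots,i_r$. The sets $B_k$ are disjoint and ordered, so this forces $i_j\in B_{k_j}$ for all $j$. By (P1), every such choice satisfies the constraints on a chain. By (P3), for $L\ge2ru$,

$$|ET|=\big|\Lambda E[R(x_0)\phi(x_0)]\big|^{r+1}\sum_{\mathbf k}\prod_{j=1}^r\frac1{k_j-k_{j-1}}\ge\rho^{r+1}(L-ru)H^r\ge2\vartheta.\tag{A.2}$$

*Case (ii): chains far from the path.* Put $v=4Kru$. Write $T=T_++T_0+T_-$, according to whether $i_0-\tau_{k_0}$ is above $v$, in $[-v,v]$, or below $-v$. Every chain has $i_r-i_0\le v/2$ and $\tau_{k_r}-\tau_{k_0}\le v/4$.

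Take two chains $(\mathbf k,\mathbf i)$ and $(\mathbf k',\mathbf i')$ of $T_+$, with $i_0\ge i_0'$. All the blocks $i_0,\dots,i_r$ lie to the right of every $B_k$ with $k$ in $\mathbf k$ or $\mathbf k'$. The product of the two terms therefore has zero mean unless each $i_j$ occurs in $\mathbf i'$, that is, unless $\mathbf i=\mathbf i'$. In that case the $\xi$'s are independent of the $\eta$'s, and we must also have $\mathbf k=\mathbf k'$.

The same argument applies to $T_-$, with $i_0\le i'_0$ and "left" in place of "right". Thus $T_+$ and $T_-$ have zero mean and satisfy (A.1).

*Case (ii): chains near the path.* Write $T_0=\sum_{k\in\mathcal K}Z_k$, where $Z_k$ collects the chains with $k_0=k$. The variable $Z_k$ involves only blocks within distance $2v$ of $\tau_k$, together with the corresponding $\zeta'$. Hence $Z_k$ and $Z_{k'}$ are independent for $|k-k'|>v$, and

$$\operatorname{var}T_0\le(2v+1)L\max_kEZ_k^2.$$

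To bound $EZ_k^2$, give each factor a *location*. The location of $\eta_l$ is $\tau_l$. The location of $\xi_i$ is $\tau_l$ if $i\in B_l$ for some $l$, and $i$ otherwise. Factors at different locations are independent.

A pair of chains gives four strictly increasing sequences of locations, one for each of $\mathbf k,\mathbf i,\mathbf k',\mathbf i'$. For a given chain, the $j$th gap in either of its sequences is at most $3K(k_j-k_{j-1})$. Consequently,

$$w(\mathbf k,\mathbf i)\,w(\mathbf k',\mathbf i')\le(3K)^{2r}\prod(\text{gap})^{-1/2},$$

where the product runs over the gaps of all four sequences.

The expectation of the product of the two terms vanishes unless every location that is used belongs to at least two sequences. There are then at most $2r+2$ distinct locations $o_1<o_2<\cdots$, all within $2v$ of $\tau_k$. By (P2), the expectation is at most $(C\sigma)^{2r+2}$ in absolute value.

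At most three locations start a sequence, and each of them has at most $4v+1$ possible values. Every other location $o_j$ ends at least two gaps, each of length at least $o_j-o_{j-1}$. It therefore contributes a factor of at most $1/(o_j-o_{j-1})$, whose sum over $o_j$ is at most $1+\ln4v$.

Finally, at each location there are at most $16\cdot25$ ways to specify which sequences use it and which blocks of $B_l$ they use. Altogether,

$$\operatorname{var}T_0\le Lv^4(C\sigma\ln v)^{2r+2}.\tag{A.3}$$

*Choice of the constants.* Take $C_1=\mathrm eC_0/\rho^2$. Since $H\ge C_1\sigma^2$, the right side of (A.1) divided by $\vartheta^2$ is at most $C\sigma^2\mathrm e^{-r}$. As $\sigma\ge2$, this is below $2^{-m_0}p_0/9$ for large $C_2$.

With $C_1$ and $C_2$ fixed, we have $\ln v\le C\sigma^2$. The right side of (A.3) divided by $\vartheta^2$ is then at most $\exp(C\sigma^2)/L$. For large $C_3$ this is below $p_0/9$, and also $L\ge\max(2ru,160A)$.

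Chebyshev's inequality and a union bound over $\phi$ give (i). Chebyshev's inequality, (A.2) and $\operatorname{var}T\le3(ET_+^2+ET_-^2+\operatorname{var}T_0)$ give (ii). □

### B. Proof of Lemma 2

(i) Put $\Delta=|b-b(a)|$ and $h=\min\{a-1,\lfloor(\Delta-2)/K\rfloor\}$. Since $\Delta\le CM$ and $a>M/2$, we have $h\ge c\Delta-C$. We may assume $h\ge1$.

Fix one of the at most $K^h$ admissible sequences $b_1,\dots,b_h$. For $j\le h$ we have $|b_j-b(a-j)|\ge2$. Hence $\mathcal I_{b_j}$ and $\mathcal I_{b(a-j)}$ are disjoint, and Lemma 1(i) applies to $G(a-j,b_j)$.

This test is a function of the blocks in $\mathcal I_{b_j}\cup\mathcal I_{b(a-j)}$ and of its own variables $\zeta'_k$. Both $b_j$ and $b(a-j)$ move in steps of at least four. Each of the $h$ tests therefore shares variables with at most two others. Any set of at least $h/2$ of them contains at least $h/6$ mutually independent ones. By (4.1),

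$$P\{W(a,b)=1\}\le K^h2^hp_0^{h/6}=\mathrm e^{-h}.$$

(ii) By (5.1) the tests $G(a,b(a))$, $a\le M$, are independent, and each equals zero with probability at most $p_0$. By Hoeffding's inequality, at most $M/10$ of them equal zero, except with probability $\exp(-cM)$.

If $W(a,b(a))=0$, then (4.1) fails along the true path. So for some $h$, more than half of the tests with indices in $[a-h,a-1]$ equal zero. Choose such an interval for the largest failing $a$, then for the largest failing index not exceeding $a-h$, and so on. These intervals are disjoint, and their total length is at least the number of failing indices. That number is therefore at most $M/5$, and $M/2-M/5\ge M/4$. □

### C. Proof of Lemma 3

Sums over $a$ run over $(M/2,M]$. Put

$$c_N=\sum_a\sum_iV(a,i)\,\mu_{k(a),i}.$$

The function $V(a,\cdot)$ is non-negative and $1/L'$-Lipschitz. If $W(a,b(a))=1$, then $V(a,\tau_{k(a)})\ge1/2$. On the event of Lemma 2(ii), (P3) gives

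$$c_N\ge\sum_a\Big[\Lambda V(a,\tau_{k(a)})-\frac{2A}{L'}\Big]\ge\frac M{16}-\frac M{80}=\frac M{20}.$$

Write $S-c_N\gamma=S_++S_-+S_0$, according to whether $i$ lies to the right of $B_{k(a)}$, to its left, or in it. By Lemma 2(i),

$$\pi(a,i):=P\{V(a,i)\neq0\}^{1/4}\le C\exp(-c|i/L'-b(a)|).$$

Hence $\sum_a\pi(a,i)\le C$ and $\sum_i\pi(a,i)\le CL$.

*Terms to the right.* We have $S_+=\sum_i\xi_i(\psi)X_i$, where

$$X_i=\sum_{a:\ \tau_{k(a)}+2<i}V(a,i)\,\eta_{k(a)}.$$

By (P1) and (P4), $X_i$ depends only on the blocks before $i$ and on the $\zeta'_k$. The summands of $S_+$ are therefore martingale differences in $i$.

The variable $\zeta'_{k(a)}$ is independent of $V(a,i)$, and $E\zeta_{k(a)}^4\le C$. So the $L^2$ norm of $V(a,i)\eta_{k(a)}$ is at most $C\sigma\pi(a,i)$. Thus $EX_i^2\le C\sigma^2$. There are at most $CML$ blocks, so $E\|S_+\|^2\le Cn\sigma^2LM$.

*Terms to the left.* Let $\mathcal F_a$ be generated by the blocks to the left of $B_{k(a)}$ and by the $\zeta'_k$ with $k<k(a)$. We have $S_-=\sum_a\eta_{k(a)}Y_a$, where

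$$Y_a=\sum_{i<\tau_{k(a)}-2}V(a,i)\,\xi_i(\psi).$$

By (P4), $Y_a$ is $\mathcal F_a$-measurable. The variable $\eta_{k(a)}$ is centred, independent of $\mathcal F_a$, and $\mathcal F_{a+1}$-measurable. The summands are thus martingale differences in $a$. The Minkowski and Cauchy–Schwarz inequalities give

$$(E\|Y_a\|^2)^{1/2}\le C\sqrt n\sum_i\pi(a,i)\le C\sqrt n\,L.$$

Hence $E\|S_-\|^2\le Cn\sigma^2L^2M$.

*Terms on the path.* We have

$$S_0=\sum_a\sum_{i\in B_{k(a)}}V(a,i)\big[\eta_{k(a)}\xi_i(\psi)-\mu_{k(a),i}\gamma\big].$$

By (P4), the weights here are $\mathcal F_a$-measurable. By (P2) and (P3), the brackets are centred and independent of $\mathcal F_a$. These are again martingale differences in $a$, and $E\|S_0\|^2\le Cn\sigma^2M$. □

### D. Proof of Theorem 1

The loss is at most 4. The bound (5.2) is therefore trivial if $t(g)>1/2$ or $N/g\le C\sigma^2L^3$, and we exclude these cases.

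*The truncated system.* Put $\Phi=E\psi(x_0)\psi(x_0)^T$ and $\theta=\Phi^{-1}\gamma$. Then $\psi^T\theta$ is the $L^2(f)$ projection of $R$ on the piecewise polynomials. By (*a*) and (*b*), $\|\psi^T\theta-R\|_2\le Cn^{-s}$ and $\|\theta\|\le C$.

Raising eigenvalues to $1/A$ is the Frobenius projection on a convex set that contains the true matrix. Each diagonal block of $\Phi_N-\Phi$ therefore has mean square Frobenius norm at most $Cn/N$. Hence $E\|(\Phi_N-\Phi)\theta\|^2\le Cn/N$.

On the event $c_N\ge M/20$,

$$\|\Phi_N^{-1}S/c_N-\theta\|\le\frac{20A}M\|S-c_N\gamma\|+A\|(\Phi_N-\Phi)\theta\|.$$

Since $\|R\|_2=1$, every non-zero function $h$ satisfies $\|h/\|h\|_2-R\|_2\le2\|h-R\|_2$. Apply this to $h=\psi^T\Phi_N^{-1}S/c_N$; if $h=0$, the bound $2\|h-R\|_2=2$ holds for any output of unit norm. Lemma 3 gives

$$MISE\le C\Big(n^{-2s}+\frac{n\sigma^2L^2}M+\frac nN\Big)+4\exp(-cM).$$

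Now $M\ge cN/(gL)$ and $\sigma^2L^3\le\exp(C\sigma^2)$. With the stated choice of $n$, this is the first term of (5.2).

*The original system.* Drive both systems by the same $\{x_k,\varepsilon_k\}$. Conditionally on these, the two vectors $(\eta_k)$ are normal with identity covariance. Their total variation distance is at most half the Euclidean distance between their means.

By Minkowski's inequality over $p>g$ and the bounded multiplicity of $j\mapsto j-d_j$, each coordinate of the difference of the means has second moment at most $C\sigma^2t(g)^2$. There are at most $N/g$ coordinates. The joint laws of the inputs and $(\eta_k)$ thus differ by at most $C\sigma t(g)\sqrt{N/g}$ in total variation. The estimate depends only on these variables and the loss is bounded, so (5.2) follows. □

## APPENDIX B

### A. Proof of Lemma 4

For $\ell=1,\dots,J+2$, divide $[0,2^J]$ into *cells of level* $\ell$, of length $2^{\ell-3}$. Let $\operatorname{pw}(\ell)$ be the largest power of two that divides $\ell$. Put

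$$a_\ell=\kappa\operatorname{pw}(\ell),\qquad\kappa=\frac{\beta}{(J+2)(1+\log_2(J+2))}.$$

Then $\sum_\ell a_\ell\le\beta$. Moreover, among any $h$ consecutive levels there is one with $a_\ell\ge\kappa h/2$.

Attach to every cell $E$ an independent variable $U_E$, uniform on $[-1,1]$. Define $\Gamma$ by $\Gamma(0)=0$ and

$$\Gamma'(x)=\sum_\ell\ \sum_{E\text{ of level }\ell}a_\ell U_E\mathbf 1_E(x).$$

*Reduction to a determinant.* Fix integers $0=k_0<k_1<\dots<k_r\le2^J$. Call $G_j=(k_{j-1},k_j]$ a *gap*, and let $l_j$ be its length. The vector of increments of $\Gamma$ over the gaps is $\mathbf AU$, where row $j$ of $\mathbf A$ has the entries $a_\ell|E\cap G_j|$.

By Ball's theorem (Reference 14), a central section of codimension $r$ of a cube of unit volume has volume at most $2^{r/2}$. By Brunn's theorem, parallel sections are no larger. Hence, if $\mathbf A$ has full rank, the density of $\mathbf AU$ is at most $(\det\mathbf A\mathbf A^T)^{-1/2}$.

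If $|\Gamma-\tilde\Gamma|<1$ at all the points $k_j$, then corresponding increments differ by less than 2. Conditioning on $\tilde\Gamma$ gives

$$P\{|\Gamma(k_j)-\tilde\Gamma(k_j)|<1\text{ for all }j\}\le4^r(\det\mathbf A\mathbf A^T)^{-1/2}.\tag{B.1}$$

*Bound on the determinant.* Order the gaps by decreasing length, breaking ties from left to right. For a gap $G_j$, consider the nearest earlier gap on its left and the nearest earlier gap on its right, where they exist. Call these its *neighbours*. Its *parent* is the neighbour that comes later in the order. Let $D_j$ be the length of the parent, and let $D_j=2^J$ for the first gap.

At least $\frac12\log_2(2D_j/l_j)$ consecutive levels have cell length in $[l_j/4,D_j/2]$. Choose one of them with $a_\ell\ge\frac14\kappa\log_2(2D_j/l_j)$. The gap $G_j$ overlaps at most five cells of this level, so one of them, $E$, has $|E\cap G_j|\ge l_j/5$.

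Since $|E|\le D_j/2$, the only earlier gaps that $E$ can overlap are the neighbours. Each neighbour $G$ contains a whole cell $E_G$ of level $\ell$. With $\mathbf e_E$ denoting coordinate vectors, put

$$\mathbf v=\mathbf e_E-\sum_{\text{neighbours }G}\frac{|E\cap G|}{|E|}\,\mathbf e_{E_G}.$$

This vector is orthogonal to the rows of all earlier gaps. Its norm is at most $\sqrt3$, and its inner product with row $j$ is at least $a_\ell l_j/5$. Row $j$ therefore lies at distance at least $\kappa l_j\log_2(2D_j/l_j)/35$ from the span of the earlier rows.

The product of these distances is $(\det\mathbf A\mathbf A^T)^{1/2}$. So $\mathbf A$ has full rank, and the probability in (B.1) is at most

$$\prod_{j=1}^r\frac{140}{\kappa\,l_j\log_2(2D_j/l_j)}.\tag{B.2}$$

*Summation.* The parent relation is that of the Cartesian tree of $l_1,\dots,l_r$. This is a binary tree on $r$ nodes, so it has at most $4^r$ possible shapes. For a fixed shape, sum (B.2) over the lengths, going from the leaves to the root. Grouping the values of $l$ dyadically shows that, for every $D'\le2^J$,

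$$\sum_{l\le D'}\frac1{l\log_2(2D'/l)}\le\sum_{i=0}^{J}\frac2{i+1}\le2\,(1+\ln(J+1)).$$

The sum of the probabilities (B.1) over all $k_1<\dots<k_r$ equals $E\binom{I^*}r$. It is thus at most $[1120\,(1+\ln(J+1))/\kappa]^r$, which proves (6.1). □

### B. Proof of Theorem 2

*The characteristics.* Let $R_0$ be a smooth function supported in $[0,1/2]$, with zero integral and unit norm. Let $h\neq0$ be a smooth function supported in $[-1/4,1/4]$, with zero integral. For $n\ge1$, $\delta=c_0n^{-s}$ and $\theta\in[1/4,3/4]^n$, put

$$R_\theta(x)=a_0R_0(x)+\delta\sum_{j=1}^nh\big(2n(x-\tfrac12)-(j-1)-\theta_j\big).$$

Here $c_0$ is small and $a_0\in(0,1]$ gives unit norm. These functions satisfy (*b*) when $A$ is large enough, and

$$\|\nabla_\theta R_\theta(x)\|\le C\delta,\qquad\|R_\theta-R_{\theta'}\|_2^2\ge c\,\delta^2\|\theta-\theta'\|^2/n.\tag{B.3}$$

The law of $R_\theta(x_0)$ does not depend on $\theta$. Neither, therefore, does the marginal density $p(y)$ of an output.

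We use van Trees' inequality (Reference 15) in the following form. Let the $\theta_j$ be independent, with a smooth prior density that vanishes at the endpoints and has finite Fisher information $I_0$. If $\mathcal J(\theta)$ is the Fisher information matrix of the data, then every estimate satisfies

$$E\|\hat\theta-\theta\|^2\ge\frac{n^2}{\sup_\theta\operatorname{tr}\mathcal J(\theta)+nI_0}.$$

Apply this to the $\hat\theta$ for which $R_{\hat\theta}$ is nearest to the given estimate. By (B.3),

$$\sup_\theta\operatorname{tr}\mathcal J(\theta)\le Cn\quad\Longrightarrow\quad\text{the worst-case }MISE\text{ is at least }cn^{-2s}.\tag{B.4}$$

If $\sigma$ is below a given constant, take $d_k=0$. Then $\operatorname{tr}\mathcal J\le C\delta^2N$, and (B.4) with $n=\lceil N^{1/(2s+1)}\rceil$ proves (6.2). From now on $\sigma$ is large.

*The delays.* Let $\alpha'=\min(\alpha,1/12)$, and let $L=2^J$ with $J=\lfloor c_1\sigma^2/\ln^2\sigma\rfloor\ge4$. Take $\Gamma$ from Lemma 4 with $\beta=\alpha'/2$. Extend it to $[0,2L]$ by $\Gamma(2L-x)=\Gamma(x)$. Concatenate independent copies on the successive *periods* of length $2L$, and set

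$$d_k=\lfloor\alpha'N-\alpha'k/2-\Gamma(k)\rfloor.$$

These delays satisfy (2.2) for $k\le N$. The sequence $\tau(k)=k-d_k$ is strictly increasing, and it is deterministic at multiples of $2L$.

The worst-case risk is at least the risk averaged over these delays. Revealing the inputs with non-positive indices can only help the estimate. The data of different periods are then independent.

*The second moment.* Consider one period. Let $P_0$ be the law under which the outputs are i.i.d. with density $p$ and independent of the inputs. Let $q_\theta(x,y)$ be the $N(R_\theta(x),\sigma^2)$ density at $y$, divided by $p(y)$. The likelihood ratio with respect to $P_0$ is

$$\mathcal L_\theta=E_\tau\prod_kq_\theta(x_{\tau(k)},y_k).$$

Under $P_0$, the function $q_\theta$ integrates to one in each argument separately.

Two delay sequences define two increasing matchings $\tau,\tilde\tau$ of outputs to inputs. The partial map $\tau^{-1}\circ\tilde\tau$ is increasing, so its only periodic points are fixed points. The union of the two matchings thus consists of doubled edges and simple paths. Each simple path integrates to one, by successive removal of an end vertex. Therefore

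$$E_0\mathcal L_\theta\mathcal L_{\theta'}=E\,\varrho(\theta,\theta')^{I},\qquad\varrho(\theta,\theta')=E_0q_\theta q_{\theta'},\tag{B.5}$$

where $I=\#\{k:\tau(k)=\tilde\tau(k)\}\le1+2I^*$.

The number $\varrho=\varrho(\theta,\theta)$ depends only on the law of $R_\theta(x_0)$, so it does not depend on $\theta$. By convexity of the $\chi^2$ divergence,

$$\varrho\le1+\chi:=\exp(4A^2/\sigma^2).$$

We have $J\ln^2J\le4c_1\sigma^2$ and $(1+\chi)^4-1\le C/\sigma^2$. For small $c_1$, (6.1) and the binomial theorem give

$$E(1+\chi)^{4I^*}\le1.1.\tag{B.6}$$

*Short records, $N\le L$.* Formula (B.5) holds for the first $N$ outputs, with $I\le I^*$. By (B.6), the law of the data is within $\frac12\sqrt{0.1}<1/6$ of $P_0$ in total variation, for every $\theta$. Take $n=1$ and compare $\theta=1/4$ with $\theta=3/4$. The two laws are within $1/3$ of each other, while by (B.3) the two characteristics are a constant distance apart. The worst-case $MISE$ is therefore at least $c$.

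*Long records, $N>L$.* Complete the last period, which can only add information. We bound the Fisher information $\mathcal J_1$ of one period.

Differentiate (B.5) in $\theta_j$ and $\theta_j'$, set $\theta'=\theta$, and sum over $j$. The Gaussian tails justify differentiation under the integral. Since $E_0q_\theta\nabla q_\theta=\frac12\nabla\varrho=0$, we obtain

$$E_0\|\nabla\mathcal L_\theta\|^2=E\big[I\varrho^{I-1}\big]\,E_0\|\nabla q_\theta\|^2.$$

With $z=y-R_\theta(x)$, we have $q_\theta\le\exp((2A|z|+2A^2)/\sigma^2)$. Hence

$$E_0\|\nabla q_\theta\|^2=\sigma^{-4}E_\theta\big[q_\theta\,z^2\,\|\nabla R_\theta\|^2\big]\le C\delta^2/\sigma^2.$$

Also $I\le(1+\chi)^I/\chi\le\sigma^2(1+\chi)^I$. By (B.6), it follows that $E_0\|\nabla\mathcal L_\theta\|^2\le C\delta^2$.

The score $\nabla\mathcal L_\theta/\mathcal L_\theta$ is the conditional expectation, given the data, of

$$\Sigma=\sigma^{-2}\sum_kz_k\nabla R_\theta(x_{\tau(k)}).$$

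This vector is Gaussian given the inputs and the delays, and $E_\theta\|\Sigma\|^4\le C\delta^4L^2$. For every $\epsilon>0$ we have $P_\theta\{\mathcal L_\theta<\epsilon\}\le\epsilon$. Splitting according to this event, and using the Jensen and Cauchy–Schwarz inequalities on it, gives

$$\operatorname{tr}\mathcal J_1\le\epsilon^{-1}E_0\|\nabla\mathcal L_\theta\|^2+\big(\epsilon\,E_\theta\|\Sigma\|^4\big)^{1/2}\le C\delta^2\big(\epsilon^{-1}+L\sqrt\epsilon\big).$$

With $\epsilon=L^{-2/3}$, this is at most $C\delta^2L^{2/3}$. There are at most $2N/L$ periods, so $\operatorname{tr}\mathcal J\le C\delta^2NL^{-1/3}$.

Apply (B.4) with $n=\lceil(NL^{-1/3})^{1/(2s+1)}\rceil$. The worst-case $MISE$ is at least $c\,(L^{1/3}/N)^{2s/(2s+1)}$. Since $L^{1/3}\ge\exp(c\sigma^2/\ln^2\sigma)$, this proves (6.2). □

## REFERENCES

1. Greblicki, W. and M. Pawlak, 'Identification of discrete Hammerstein systems using kernel regression estimates', *IEEE Trans. Automatic Control*, **31**, 74-77 (1986).
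2. Greblicki, W. and M. Pawlak, *Nonparametric System Identification*, Cambridge University Press, Cambridge, 2008.
3. Hasiewicz, Z., 'Hammerstein system identification by the Haar multiresolution approximation', *Int. J. Adaptive Control and Signal Processing*, **13**, 691-717 (1999).
4. Sakoe, H. and S. Chiba, 'Dynamic programming algorithm optimization for spoken word recognition', *IEEE Trans. Acoustics, Speech and Signal Processing*, **26**, 43-49 (1978).
5. Stone, C. J., 'Optimal global rates of convergence for nonparametric regression', *Ann. Statist.*, **10**, 1040-1053 (1982).
6. Rigollet, P. and J. Weed, 'Uncoupled isotonic regression via minimum Wasserstein deconvolution', *Information and Inference*, **8**, 691-717 (2019).
7. Haghighatshoar, S. and G. Caire, 'Signal recovery from unlabeled samples', *IEEE Trans. Signal Processing*, **66**, 1242-1257 (2018).
8. Mitzenmacher, M., 'A survey of results for deletion channels and related synchronization channels', *Probability Surveys*, **6**, 1-33 (2009).
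9. Arias-Castro, E., E. J. Candès, H. Helgason and O. Zeitouni, 'Searching for a trail of evidence in a maze', *Ann. Statist.*, **36**, 1726-1757 (2008).
10. Benjamini, I., R. Pemantle and Y. Peres, 'Unpredictable paths and percolation', *Ann. Probab.*, **26**, 1198-1211 (1998).
11. Häggström, O. and E. Mossel, 'Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions', *Ann. Probab.*, **26**, 1212-1231 (1998).
12. Giacomin, G., H. Lacoin and F. L. Toninelli, 'Disorder relevance at marginality and critical point shift', *Ann. Inst. H. Poincaré Probab. Statist.*, **47**, 148-175 (2011).
13. Berger, Q. and H. Lacoin, 'The high-temperature behavior for the directed polymer in dimension 1+2', *Ann. Inst. H. Poincaré Probab. Statist.*, **53**, 430-450 (2017).
14. Ball, K., 'Volumes of sections of cubes and related problems', in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, Springer, Berlin, 1989, pp. 251-260.
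15. Gill, R. D. and B. Y. Levit, 'Applications of the van Trees inequality: a Bayesian Cramér-Rao bound', *Bernoulli*, **1**, 59-79 (1995).
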